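# A nearly linear lower bound for the large-update primal-dual Newton method with arbitrary damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feasible large-update methods for linear optimization in $n$ variables that start on the central path and use a common positive primal and dual step size. For every fixed barrier update parameter $\theta$ and all large $n$, we construct a problem on which $n/\log^5 n$ classical Newton steps cannot reduce the duality gap by a prescribed constant factor, however the step sizes are chosen. No neighborhood or descent condition is imposed. For $\theta\ge 2/3$ we also admit $m$ steps along the modified directions of Peng, Roos and Terlaky, of arbitrary degrees, where $\log^2n\le m\le\sqrt n/\log^2n$. More than $n/(m\log^4n)$ steps can then be necessary. A dynamic scheme of the kind proposed by those authors attains this trade-off up to logarithmic factors.

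## 1. Introduction

The classical analysis of large-update interior-point methods (IPMs) for Linear Optimization (LO) allows $O(n)$ Newton steps after each update of the barrier parameter. Peng, Roos and Terlaky [12, 13] reduced this number to $O(\sqrt n\log n)$ by changing the search direction. Their work raises two questions. Was a change of direction necessary, or could better step sizes have done the same? And if it was necessary, in how many iterations must the new direction be used? We answer both questions up to logarithmic factors, the second for $\theta\ge2/3$.

### 1.1. Notation

Products and powers of vectors are taken coordinatewise, $e$ is the all-one vector, and $v_{\min}$ is the least coordinate of $v$. We write $\|\cdot\|$ for the 2-norm and $\log$ for the natural logarithm. For any quantity $z$, its value after a step is $z_+$, and $\Delta z=z_+-z$. Thus increments always include the step size.

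### 1.2. Large-update methods and the known bounds

Consider the pair
$$(P)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$
where $A$ is a real matrix of full row rank with $n$ columns. As in [12], we assume that $x=s=e$ is feasible. Given a strictly feasible pair and a *target* $\mu>0$, put $v=\sqrt{xs/\mu}$. The step of *degree* $q\ge1$ and size $\alpha>0$ is the unique solution of
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\alpha(\rho-xs),\quad \rho:=\mu v^{1-q}.\tag{1}$$
For $q=1$ this is the damped Newton step, which we call *classical*. For $q>1$ it is the step of [12], which we call *modified*.

Fix $\theta\in(0,1)$ and $\Gamma\ge1$. A *run* is a finite sequence of steps (1) that starts at $x=s=e$, keeps $x$ and $s$ positive, and has targets satisfying
$$0<\mu_k\le1-\theta,\qquad \mu_l\le\Gamma\mu_k\quad(k\le l).\tag{2}$$
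Degrees, targets and step sizes may be chosen with complete knowledge of the problem.

The algorithms in [12] repeatedly multiply $\mu$ by $1-\theta$. They therefore produce runs with $\Gamma=1$, whatever proximity measure, threshold and line search are used. Condition (2) also covers classical steps whose target is $x^Ts/n$ times a centering parameter from a fixed compact subinterval of $(0,1)$, as in the long-step method of [8].

A constant-factor reduction of the duality gap can be obtained with $O(n)$ classical steps [15]. By [12, Theorem 6.1] it can also be obtained with $O(qn^{(q+1)/(2q)})$ steps of degree $q>1$.

The published lower bounds for this task that we know are of order at most $\sqrt n$. Todd and Ye [16] proved a bound of order $n^{1/3}$ for long-step primal-dual methods confined to a wide neighborhood of the central path. For methods that follow the path closely, redundant Klee–Minty cubes give bounds approaching $\sqrt n$; see Deza, Nematollahi and Terlaky [4] and Mut and Terlaky [10]. The exponential bound of Allamigeon et al. [2] also assumes a neighborhood, and it concerns a reduction of the gap by a doubly exponential factor.

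### 1.3. Aim of this paper

Let $\eta\in(0,1)$ be fixed and let $n$ be large. We prove the following.

* There is a problem on which every run of classical steps needs more than $n/\log^5n$ steps to reach $x^Ts\le(1-\eta)n$ (Theorem 4.5).
* Let $\theta\ge2/3$ and $\log^2n\le m\le\sqrt n/\log^2n$. There is a problem on which every run with at most $m$ modified steps needs more than $n/(m\log^4n)$ steps to reach this gap (Theorem 5.5).

The first result shows that the classical $O(n)$ bound is sharp up to logarithms for all step-size rules at once. This includes exact line searches and rules that go arbitrarily close to the boundary. In particular, every fixed degree $q>1$ is polynomially better in the worst case than $q=1$.

The second result concerns the closing proposal of [12], which is to take classical steps while $v_{\min}$ is large and modified steps otherwise. It shows that a scheme retaining the bound $O(\sqrt n\log n)$ needs $\Omega(\sqrt n/\log^5n)$ modified steps in the worst case, whatever its switching rule. In Section 6 we check that a version of the proposal matches our trade-off up to logarithms. A different dynamic method, which adapts the target, is studied in [14].

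## 2. Preliminaries

### 2.1. Sums and differences

We call two complementary coordinates $(x_i,s_i)$ a *pair*. Omitting the index, we write
$$u=x-s,\qquad\sigma=x+s,\qquad w=xs,\qquad t=u/\sigma .$$
Then $|t|<1$ and $\sigma\ge2\sqrt w$. Such coordinates go back to Minty [9]; see [6] for a recent use in a long-step method. The last equation of (1) gives
$$\Delta\sigma=t\,\Delta u+\frac{2\alpha(\rho-w)}{\sigma},\tag{3}$$
$$\Delta w=\alpha(\rho-w)+\Delta x\Delta s,\qquad 4\Delta x\Delta s=(\Delta\sigma)^2-(\Delta u)^2,\tag{4}$$
$$sx_++xs_+=2w+\alpha(\rho-w).\tag{5}$$

**Lemma 2.1.** *(a) If $w\ge\mu$, then $0<\rho\le\mu$ and $w_+\le w$.*

*(b) If $w,\rho,\alpha\le1$ and $\Delta x\Delta s\le0$, then $w_+\le1$.*

**Proof:** In (a) we have $v\ge1$, so $\rho\le\mu\le w$. By (5), the positive numbers $x_+/x$ and $s_+/s$ have sum at most 2, and hence product at most 1. Part (b) follows from (4). $\square$

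### 2.2. Two observations

The construction rests on two informal observations.

First, by (4), a pair whose $u$ moves by $h$ while $\sigma$ stays nearly fixed loses about $h^2/4$ of its product. We shall force a total movement of order $\sqrt n$ on a group of $O(\log^2n)$ pairs. Covering this distance in $T$ steps costs them an amount of order $n/T$. They have only a polylogarithmic amount to lose, so $T$ must be nearly $n$.

Second, unrestricted steps can reverse the loss. Suppose that $\Delta u=\alpha F$ for a large constant $F$. A classical step almost to the boundary may end with $x\approx\mu/F$ and $s\approx0$. The next step then has $\Delta\sigma\approx3\Delta u$, and the product gains about $2(\Delta u)^2$. Our construction must make such gains smaller than the losses they cause elsewhere. The next lemma limits their size.

**Lemma 2.2.** *Let $F\ge1$. Suppose that, during a run, a pair has $\sigma\ge1/(5F)$ and then takes zero or more classical steps, each with $\alpha\le1$ and $|\Delta u|\le\alpha F$. Then at the start of the next step, whose target is $\mu$, one has $\mu/\sigma\le5\Gamma F$.*

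**Proof:** By (2) it suffices to show that each of the classical steps satisfies
$$\sigma_+\ge\min\{\sigma,\ \mu/(5F)\},$$
where now $\mu$ is the target of that step. Assume $\sigma_+<\mu/(5F)$ and, by symmetry, $x\ge s$. From (5) we get $x\sigma_+\ge xs+\alpha\mu$. Hence $s\le\sigma_+$ and $\alpha F\le x/5$. Consequently
$$x=s+|u|\le s+|u_+|+\alpha F\le2\sigma_++x/5 .$$
This gives $\sigma\le\frac72\sigma_+<\mu/F$, and so $w\le\sigma^2/4\le\mu/4$. Now (3) yields $\Delta\sigma\ge-\alpha F+3\alpha\mu/(2\sigma)\ge0$. $\square$

## 3. Reduction to passive networks

Consider a pair that starts at $(1,1)$ and always has $\Delta u=0$. Both its entries equal a number $\xi$, and $\Delta\xi=\alpha(\rho-\xi^2)/(2\xi)$. We call
$$\zeta:=\sqrt n\,(1-\xi)$$
the *clock*. If a step starts with $0\le\zeta\le\theta\sqrt n/4$, then $1-\theta/2\le\xi^2\le1$. By (2) and Lemma 2.1, such a step satisfies
$$\tfrac14\theta\alpha\sqrt n\le\Delta\zeta\le\tfrac12\alpha\sqrt n,\tag{6}$$
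whatever its degree.

A *network* consists of $K$ pairs with positive initial values and initial products 1, together with a linear rule $\Delta u=\mathcal C(\Delta\sigma,\Delta\zeta)$. It is *passive* if
$$\|\mathcal C(a,a_0)\|^2\le\|a\|^2+a_0^2\qquad\text{for all }a\in\mathbb R^K,\ a_0\in\mathbb R.$$

We show that an LO problem can reproduce a passive network exactly for many steps. The proof combines a finite orthogonal dilation, in the spirit of Egerváry [5], with an idea familiar from lower bounds for first-order methods [11]: each step reaches only a few new coordinates.

**Lemma 3.1.** *Let a passive network with $K$ pairs be given, and let $T\ge1$ be an integer with $(T+1)(K+1)\le n/4$. There is an LO problem with $n$ variables, for which $x=s=e$ is feasible, with the following property. In every run of at most $T$ steps, $K$ of its pairs, after a fixed rescaling that preserves products, have the initial values and obey the rule of the network. Moreover,*
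$$x^Ts\ge\bigl(n-2(T+1)(K+1)\bigr)\,\xi^2.\tag{7}$$

**Proof:** Let $n'=\lfloor n/2\rfloor$. Divide $n'$ indices into $K$ network indices, $T(K+1)$ ordered spare indices, and $N$ clock indices. Then $N\ge n/2-(T+1)(K+1)\ge n/4$. For $a\in\mathbb R^{n'}$ put
$$Ga=\mathcal C\Bigl(a_{\rm net},\ -\frac{\sqrt n}{2N}\sum_{i\text{ clock}}a_i\Bigr).$$
Passivity and the Cauchy–Schwarz inequality give $\|Ga\|\le\|a\|$. Let $D=(I-G^TG)^{1/2}$.

Call an index *$k$-idle* if it is a clock index, or a spare index other than the first $k(K+1)$. Let $E_k$ be the space of vectors that are constant on the $k$-idle indices. These spaces are nested, and $\dim E_k=(k+1)(K+1)$.

Choose an orthonormal basis of $DE_0$ and extend it successively to $DE_1,\dots,DE_{T-1}$. Let $O$ map the $i$-th basis vector to the $i$-th spare unit vector. For $a\in E_{T-1}$, let $Qa$ have network part $Ga$, spare part $ODa$ and clock part 0. This map is an isometry, and we extend it to an orthogonal matrix $Q$. For $k<T$ and $a\in E_k$, the vector $Qa$ vanishes on all $(k+1)$-idle indices.

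The subspace
$$\Lambda=\{(a,a')\in\mathbb R^{2n'}: a-a'=Q(a+a')\}$$
has dimension $n'$. Since $Q$ is orthogonal, interchanging $a$ and $a'$ maps $\Lambda$ onto $\Lambda^\perp$. Let $(x^0,s^0)$ have the given values on the network indices and the values $(1,1)$ elsewhere. Take the LO problem whose primal affine space is $(x^0,s^0)+\Lambda$ and whose affine space of dual slacks is $(s^0,x^0)+\Lambda^\perp$.

Suppose the primal iterate is $(x,s)$ and the dual slack is $(s,x)$. The equations (3), together with $\Delta u=Q\Delta\sigma$, have a solution because $\|\operatorname{diag}(t)Q\|<1$. The increments $(\Delta x,\Delta s)$ and $(\Delta s,\Delta x)$ then solve (1). By uniqueness they form the step, so the symmetric form persists.

We claim that after $k\le T$ steps all $k$-idle pairs equal $(\xi,\xi)$. If this holds for some $k<T$, these pairs have $t=0$, and (3) gives $\Delta\sigma\in E_k$. Hence $\Delta u$ vanishes on the $(k+1)$-idle indices, which proves the claim. The network part of $\Delta u$ is $G\Delta\sigma=\mathcal C(\Delta\sigma_{\rm net},\Delta\zeta)$, as required. The clock indices contribute $2N\xi^2$ to the gap, which gives (7).

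Finally, divide each primal variable by its initial value and multiply its dual slack by the same number. This commutes with (1) and moves the starting point to $(e,e)$. If $n$ is odd, append an independent primal variable fixed at 1, with initial dual slack 1. $\square$

We shall often *cut* a run at a given clock value. This means that we shorten the first step that reaches the value, so that it ends exactly there, and discard the later steps. By convexity the result is again a run.

## 4. Estimate of the progress along the classical direction

### 4.1. The tower

Fix $\kappa\in(0,1]$ and let $V$ be sufficiently large in terms of $\kappa$ and $\Gamma$. In Sections 4.1 and 4.2, implied constants depend only on $\kappa$ and $\Gamma$. Put
$$\delta=\frac{\kappa^2}{200},\quad C_0=480\Gamma^2,\quad J=\lceil5\log V\rceil,\quad R=\Bigl\lceil\frac{C_0^2J}{\delta^2}\Bigr\rceil,\quad\omega=\frac{\delta}{C_0J},$$
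$$B=4JR^2,\qquad d=\frac{8B}{\delta V},\qquad Z=5Rd,\qquad a_j=(3/2)^{J-j}Z .$$
Then $R=O(J)$, $B=O(J^3)$, $Z=O(J^4/V)$ and $a_1\ge V$.

A *tower* has $J$ levels. Each level has $R$ *main* pairs and $2R$ *guard* pairs. A pair $\nu$ on level $j$ has the following parameters, where $p_j=1-j/(2J)$.

| Type | Offset $b_\nu$ | Scale $\gamma_\nu$ | Weight $\omega_\nu$ |
|---|---|---|---|
| main | $id$, $\ 1\le i\le R$ | $R/p_j$ | $1$ |
| guard | $\pm(Z+id)$, $\ 1\le i\le R$ | $4RJ$ | $\omega$ |

Since $p_j\ge1/2$ and $\omega J\le1/4$, we have $\gamma_\nu\le B$ and $\sum_\nu\omega_\nu\gamma_\nu\le B$. Write
$$U_\nu=\sqrt{\gamma_\nu}\,u_\nu,\qquad S_\nu=\sqrt{\gamma_\nu}\,\sigma_\nu,\qquad W_\nu=\gamma_\nu w_\nu .$$
The tower has a scalar *input* $z_1$, and its rule is
$$U_\nu=z_j-b_\nu\quad(\nu\text{ on level }j),\qquad z_{j+1}=\frac1R\sum_{\nu\text{ main on level }j}S_\nu-a_{j+1}\quad(j<J).\tag{8}$$
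The initial input and the conditions $w_\nu=1$ determine all initial values, level by level.

When the products are small, $z_{j+1}$ is close to $|z_j|-a_{j+1}$. Repeated folding of this kind underlies the constructions of Klee and Minty [7] and of Ben-Tal and Nemirovski [3]. The staggered offsets and the guards serve to control the gains described in Section 2.2.

**Lemma 4.1.** *The sum of $(\Delta u_\nu)^2$ over level 1 equals $(\Delta z_1)^2$. The sum over level $j+1$ is at most the sum of $(\Delta\sigma_\nu)^2$ over the main pairs of level $j$. In particular, the linear rule (8) satisfies $\|\Delta u\|^2\le\|\Delta\sigma\|^2+(\Delta z_1)^2$.*

**Proof:** The sum over level $j$ is $(p_j+\frac1{2J})(\Delta z_j)^2=p_{j-1}(\Delta z_j)^2$, and $p_0=1$. By (8) and Cauchy–Schwarz, $p_j(\Delta z_{j+1})^2$ is at most the stated sum over the main pairs of level $j$. $\square$

### 4.2. Decrease of the mass

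Consider a block of $T\le V^2$ consecutive classical steps of a run, with the following properties.

* **(A1)** At the start of the block, $1/3\le w_\nu\le1$ for all pairs of the tower.
* **(A2)** The input stays in $[0,V]$, and the step sizes have sum at most 1.
* **(A3)** Each step satisfies $\kappa h\le\Delta z_1\le h$, where $h:=\alpha V$.

Define the *mass* $M=\sum_\nu\omega_\nu W_\nu$. For $\nu$ on level $j$, equation (3) reads
$$\Delta S_\nu=t_\nu\Delta z_j+f_\nu,\qquad f_\nu:=\frac{2\alpha(\gamma_\nu\mu-W_\nu)}{S_\nu}.\tag{9}$$

A pair is *critical* in a step if $S_\nu<d/2$ at its start. This forces $|z_j-b_\nu|<d/2$, so each level has at most one critical pair.

A step is *regular* if $M\le V$ at its start, and each earlier step of the block satisfied $|\Delta z_j|\le2\alpha V$ for all $j$, with its own step size $\alpha$. We shall see that every step is regular.

**Lemma 4.2.** *In a regular step the following hold.*

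*(i) Every pair has $|f_\nu|\le20\Gamma h$.*

*(ii) Every noncritical pair has $|f_\nu|\le\delta h$, and the sum of $\omega_\nu|f_\nu|$ over these pairs is at most $\delta h$.*

*(iii) Let $\varphi_j$ be the mean of $|f_\nu|$ over the main pairs of level $j$. Then $\sum_j(\varphi_j+4h/R)\le\delta h$, and $|\Delta z_j|\le2h$ for all $j$.*

**Proof:** The number $f_\nu$ is a difference of two positive terms. The second satisfies
$$2\alpha W_\nu/S_\nu\le\alpha\sqrt{W_\nu}\le\alpha\sqrt{V/\omega}.$$
For large $V$, its sum over all $3RJ$ pairs is at most $\delta h/2$.

The first term is $2\alpha\sqrt{\gamma_\nu}\,\mu/\sigma_\nu$. Lemma 2.2, with $F=2V/\sqrt{\gamma_\nu}\ge1$, bounds it by $20\Gamma h$. For a noncritical pair it is also at most $4\alpha\gamma_\nu/d=\delta h\gamma_\nu/(2B)$. This proves (i) and (ii).

It follows that
$$\sum_j(\varphi_j+4h/R)\le(20\Gamma J+\delta+4J)h/R\le\delta h.$$
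By (8) and (9), $|\Delta z_{j+1}|\le|\Delta z_j|+\varphi_j$. Together with (A3) this proves (iii). $\square$

Let $k_0\le J$ be the number of critical main pairs, and put
$$H=\sum_j\ \sum_{\nu\text{ on level }j}\omega_\nu(1-t_\nu^2)(\Delta z_j)^2 .$$
By (4) and (9),
$$4\Delta W_\nu\le4\alpha\gamma_\nu-(1-t_\nu^2)(\Delta z_j)^2+f_\nu(2t_\nu\Delta z_j+f_\nu).$$
In a regular step the last term is at most $5h|f_\nu|$ for a noncritical pair, and at most $C_0h^2$ for a critical one. The critical guards have total weight at most $\omega J=\delta/C_0$. Hence
$$4\Delta M\le4\alpha B-H+(C_0k_0+6\delta)h^2.\tag{10}$$
The next lemma is the key estimate. Unless the step is very short, the loss $H$ exceeds all the gains.

**Lemma 4.3.** *In a regular step with $\kappa h\ge32Z$ one has $H\ge(C_0k_0+7\delta)h^2$.*

**Proof:** Call level $j$ *fast* if $|\Delta z_j|\ge\kappa h/2$, and *central* if $|z_j|\le Z$ at the start of the step. We first show:

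$(*)$ On a fast central level $j$, a noncritical pair with $t_\nu\Delta z_j\le0$ has $|t_\nu|\le1/3$.

Indeed, $|U_\nu|\le3Z$, $|\Delta z_j|\ge16Z$ and $|f_\nu|\le\delta h\le|\Delta z_j|/4$. The new iterate is positive, so
$$S_\nu+|f_\nu|\ge S_\nu+\Delta S_\nu\ge|U_\nu+\Delta z_j|\ge|\Delta z_j|-3Z .$$
Thus $S_\nu\ge9Z$, which proves $(*)$.

Let $\beta_j$ be the mean of $1-|t_\nu|$ over the main pairs of level $j$. We claim that a fast level $j<J$ satisfies
$$|\Delta z_{j+1}|\ge(1-2\beta_j)|\Delta z_j|-\varphi_j-4h/R.\tag{11}$$
If the level is not central, all its main pairs have $t_\nu$ of the same sign, and (11) follows from (8) and (9). If it is central, every noncritical main pair satisfies
$$t_\nu\Delta z_j\ge(2|t_\nu|-1)|\Delta z_j| .$$
This is clear when the left side is nonnegative, and follows from $(*)$ otherwise. A critical pair violates this inequality by at most $2|\Delta z_j|\le4h$. Averaging (9) gives (11).

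By (11), (A3), Lemma 4.2(iii) and induction, level $j$ is fast whenever $\beta_1+\dots+\beta_{j-1}\le\kappa/12$. In that case
$$|\Delta z_j|\ge\kappa h-4h\cdot\kappa/12-\delta h\ge\kappa h/2 .$$
We distinguish three cases.

*Case 1: $\sum_j\beta_j>\kappa/12$.* All levels are fast up to and including the first at which the partial sum exceeds $\kappa/12$. Since $1-t^2\ge1-|t|$, their main pairs give
$$H\ge R\cdot\frac\kappa{12}\cdot\frac{\kappa^2h^2}4\ge(C_0J+1)h^2 .$$
This suffices, because $7\delta\le1$. In the remaining cases $\sum_j\beta_j\le\kappa/12$, so all levels are fast.

*Case 2: there are $k_1\ge1$ central levels.* A level with a critical main pair is central, so $k_0\le k_1$. On a central level, the $R$ guards on the side toward which $z_j$ moves have $t_\nu\Delta z_j\le0$. At least $R/2$ of them are noncritical. By $(*)$ their contribution to $H$ is at least
$$\frac{\omega R}2\cdot\frac89\cdot\frac{\kappa^2h^2}4\ge(C_0+1)h^2 .$$
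Hence $H\ge(C_0k_0+1)h^2$.

*Case 3: no level is central.* Then $k_0=0$ and $|z_J|>a_J$, while $|z_1|\le a_1$. Choose $j$ with $|z_j|\le a_j$ and $|z_{j+1}|>a_{j+1}$. By (8) we have $z_{j+1}>-a_{j+1}$, so $z_{j+1}>a_{j+1}$. Some main pair on level $j$ therefore has $S_\nu>2a_{j+1}=\frac43a_j$. It also has $|U_\nu|\le a_j+Z/5\le\frac65a_j$. Thus $|t_\nu|<0.9$, and this pair alone gives
$$H\ge0.19\,\kappa^2h^2/4\ge7\delta h^2 .\qquad\square$$

**Proposition 4.4.** *If a block of $T\le V^2$ classical steps satisfies (A1)–(A3) and increases the input by $\ell$, then*
$$\ell^2=O\Bigl(TJ^3+\frac{T^2J^9}{V^2}\Bigr).$$

**Proof:** Put $\epsilon_0=(C_0J+7)(32Z/\kappa)^2=O(J^9/V^2)$. Every regular step satisfies
$$4\Delta M\le4\alpha B-\delta h^2+\epsilon_0.\tag{12}$$
For $\kappa h\ge32Z$ this follows from (10) and Lemma 4.3. For shorter steps it follows from (10) and $H\ge0$.

Initially $M\le B$. As long as the steps are regular, (12) gives $M\le2B+T\epsilon_0=O(J^9)$, which is less than $V$. Together with Lemma 4.2(iii), this shows by induction that all steps are regular.

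Summing (12) and using $M\ge0$, we obtain $\delta\sum h^2\le8B+T\epsilon_0$. Finally, $\ell^2\le(\sum h)^2\le T\sum h^2$. $\square$

### 4.3. The lower bound

**Theorem 4.5.** *Fix $\theta,\eta\in(0,1)$ and $\Gamma\ge1$. For every sufficiently large $n$ there is an LO problem with $n$ variables, for which $x=s=e$ is feasible, such that every run of at most $n/\log^5n$ classical steps, with targets satisfying (2), ends with $x^Ts>(1-\eta)n$.*

**Proof:** Take one tower with $V=\sqrt n/2$, $\kappa=\theta/2$ and input $z_1=\zeta$. By Lemma 4.1 it is a passive network, with $K=O(\log^2n)$. Apply Lemma 3.1 with $T=\lfloor n/\log^5n\rfloor$, noting that $(T+1)(K+1)=o(n)$.

Let $\lambda=\min\{\theta,\eta\}/4$. Suppose that a run of at most $T$ classical steps reaches $\zeta=\lambda\sqrt n$, and cut it there. By (6), the step sizes have sum at most $4\lambda/\theta\le1$, and (A1)–(A3) hold. Proposition 4.4 gives $\lambda^2n=O(n/\log n)$, which is false for large $n$.

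Hence $\xi>1-\eta/4$ throughout the run, and (7) proves the theorem. $\square$

## 5. Effect of the modified steps

A modified step can raise a small product by a large amount, so the mass estimate does not apply to it. We therefore use many towers, which are activated one after another. A tower that has not yet been activated has all its products above the target, and Lemma 2.1(a) protects it against steps of any degree.

### 5.1. The gates

Condition (2) for any $\theta\ge2/3$ implies (2) for $\theta=2/3$, so we take $\theta=2/3$. Fix $\eta\in(0,1)$ and $\Gamma\ge1$. Let $n$ be large, and let $m$ be an integer with $\log^2n\le m\le\sqrt n/\log^2n$. Put
$$\bar m=5m+4,\quad F=\frac{\sqrt n}{12},\quad\lambda=\min\Bigl\{\eta,\frac1{50\Gamma}\Bigr\},\quad L=\frac{\lambda F}{\bar m},\quad\tau=\frac\zeta2 .$$
Then $L=\Theta(\sqrt n/m)=\Omega(\log^2n)$.

We introduce pairs $(x_g,s_g)$, $1\le g\le\bar m$, called *gates*. Their initial values and their rule are
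$$s_g^0=gL,\qquad x_g^0=\frac1{gL},\qquad\Delta u_{\bar m}=\Delta\tau,\qquad\Delta u_g=-\Delta s_{g+1}\quad(g<\bar m).$$
To gate $g$ we attach a tower with input $x_g$ and parameters $V=18\Gamma F$ and $\kappa=1/(120\Gamma)$.

Since $\Delta x=(\Delta\sigma+\Delta u)/2$ and $\Delta s=(\Delta\sigma-\Delta u)/2$, these relations define a linear rule recursively. Summing the identity
$$(\Delta u_g)^2+2(\Delta x_g)^2=(\Delta\sigma_g)^2+2(\Delta u_g)^2-2(\Delta s_g)^2$$
over $g$, the last two terms telescope, and we find
$$\sum_g\bigl((\Delta u_g)^2+2(\Delta x_g)^2\bigr)\le\sum_g(\Delta\sigma_g)^2+\tfrac12(\Delta\zeta)^2 .$$
By Lemma 4.1 the whole network is passive. It has $K=O(m\log^2n)$ pairs.

In Lemmas 5.1–5.4 we consider runs in which $\tau\le(5m+1)L$ throughout. By (6),
$$\alpha F\le\Delta\tau\le3\alpha F,\qquad\sum\alpha\le\lambda\le0.02.\tag{13}$$
The rule of the gates implies
$$s_g=gL-\tau+\sum_{i\ge g}(x_i-x_i^0),\tag{14}$$
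and by (1) each gate satisfies
$$\sigma\Delta x=x(\Delta u-\alpha s)+\alpha\rho,\qquad\sigma\Delta s=\alpha(\rho-w)-s\Delta u.\tag{15}$$

**Lemma 5.1.** *Suppose that each of the first $k$ steps starts at $\tau\le(g-\frac12)L$ and has $\rho_i\le1$ for all gates $i\ge g$. Then these steps satisfy*
$$\Delta x_i\ge0,\qquad0.9\,\Delta\tau\le-\Delta s_i\le\Delta\tau\qquad(i\ge g).$$
*At each of the iterates $0,\dots,k$ with $\tau\le(g-\frac12)L$ one has $w_g\le1$ and $gL-\tau\le s_g\le gL-\tau+1$.*

**Proof:** We maintain, for $i\ge g$, the inequalities $w_i\le1$, $x_i\ge x_i^0$ and $s_i\le iL\le\lambda F$. At an iterate with $\tau\le(g-\frac12)L$, they give $s_i\ge(i-g+\frac12)L$ by (14). Since $L=\Omega(\log^2n)$,
$$\sum_{i\ge g}x_i\le\sum_{i\ge g}\frac1{s_i}\le1,\qquad\sum_{i\ge g}\frac2{s_i^2}\le0.1 .$$
The bounds on $s_g$ now follow from (14).

For a step from such an iterate we prove $0\le\Delta x_i\le2\Delta\tau/s_i^2$ by downward induction on $i$. The bounds for the larger indices show that $\Delta u_i=\Delta\tau-\sum_{l>i}\Delta x_l$ lies in $[0.9\Delta\tau,\Delta\tau]$. Also $\alpha s_i\le\Delta\tau/3$ by (13). Thus (15) gives
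$$0\le\Delta x_i\le(\Delta\tau/s_i+\alpha)/s_i\le2\Delta\tau/s_i^2 .$$
The bounds on $\Delta s_i$ follow from (14), and Lemma 2.1(b) preserves $w_i\le1$. $\square$

**Lemma 5.2.** *Every step has $\Delta\tau\le5L$. At every iterate with $\tau\le(g-3)L$ one has $w_g\ge1/3$, and hence $\rho_g\le1$ in a step from that iterate.*

**Proof:** Assume both assertions for all earlier steps and iterates, and let $\tau\le(g-3)L$. Lemma 5.1 applies to the earlier steps. In each of them, gate $g$ has $r:=-\Delta s\in[0,5L]$, and (1) gives $x_+\ge x(1-\alpha+r/s)$. Therefore
$$x_+(s_++5L)\ge x\Bigl((1-\alpha)(s+5L)+\alpha r+\frac{r(5L-r)}s\Bigr)\ge(1-\alpha)\,x(s+5L).$$
Initially $x(s+5L)\ge1$, so by (13) its present value is at least $0.98$. Since $s_g\ge3L$, we get $w_g\ge0.98\cdot\frac38>\frac13\ge\mu$. Lemma 2.1(a) gives $\rho_g\le1$.

Now let $g$ be the least gate with $\tau\le(g-3)L$. It exists because $\tau\le(\bar m-3)L$. Lemma 5.1 applies to the present step as well, and positivity of the new iterate gives $0.9\,\Delta\tau<s_g\le4L+1$. Hence $\Delta\tau\le5L$. $\square$

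### 5.2. An episode without modified steps

For $1\le g\le5m$, let *episode $g$* consist of the steps that start with
$$(g-3)L<\tau<(g+\tfrac12)L.$$
In the next two lemmas we assume that all steps of episode $g$ are classical, and that the run ends at $\tau=(g+\frac12)L$.

**Lemma 5.3.** *Every step has $0\le\Delta x_g\le\alpha V$. The final value of $x_g$ lies in $[L/2-1,V]$. Every step that ends with $x_g>2$ belongs to episode $g$ and has $\Delta x_g\ge\kappa\alpha V$.*

**Proof:** All gates $i\ge g$ have $\rho_i\le1$ in every step. This follows from Lemma 5.2 before the episode, and from $\rho_i=\mu$ during it. Apply Lemma 5.1 to gate $g+1$. Omitting the index $g$, we obtain
$$0.9\,\alpha F\le\Delta u\le3\alpha F$$
in every step. At the end, $x\ge u\ge L-s_{g+1}\ge L/2-1$.

Steps before the episode start with $\sigma\ge3L$. At the start of the episode, $\sigma\ge x\ge x^0\ge1/F$ by Lemma 5.1. Lemma 2.2, with $3F$ in place of $F$, therefore shows that $\rho/\sigma\le15\Gamma F$ in every step. By (15),
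$$\Delta s\le15\Gamma\alpha F,\qquad\Delta x=\Delta u+\Delta s\le\alpha V .$$
With (13) this gives $s\le16\Gamma\lambda F\le F/3$ and $x\le1+\lambda V\le V$ throughout. Thus $\alpha s\le\Delta u/2$, and (15) yields
$$\Delta x\ge\frac{x\,\Delta u}{2\sigma}\ge0 .$$

Now let $x_+>2$. There are three possibilities.

* If $s\le2x$, the last inequality gives $\Delta x\ge\Delta u/6$.
* If $2x<s\le1$, then $\Delta x>3/2$, so $\Delta u<\Delta x+s\le2\Delta x$.
* If $s>\max\{2x,1\}$, then $u<-1/2$. Since $u$ increases, $s>1/2$ at all earlier iterates. By (15), all earlier steps had $\Delta s\le0$, so $w\le1$ by Lemma 2.1(b). Then (5) gives $x_+\le2/s<2$, a contradiction.

Every step before the episode has $s\ge3L$ and $x\le1/s$, and so falls under the third possibility. In the other two, $\Delta x\ge0.15\,\alpha F=\kappa\alpha V$. $\square$

**Lemma 5.4.** *At every iterate with $x_g\le2$, all pairs of tower $g$ satisfy $1/3\le w_\nu\le1$.*

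**Proof:** Assume the claim at all earlier iterates. In the steps taken so far, Lemma 2.1(a) shows that $w_\nu$ has not increased, and (3) gives $|\Delta\sigma_\nu|\le|\Delta u_\nu|+\alpha$.

The main pairs of a level share one value of $|\Delta u_\nu|$, and the value for the guards is no larger. By Lemma 4.1 the common value is at most $\Delta x_g/\sqrt R$ on level 1, and it grows by at most $\alpha$ per level. So $|\Delta u_\nu|\le\Delta x_g/\sqrt R+\alpha J$, and (4) gives
$$\Delta w_\nu\ge-\alpha-\frac{(\Delta x_g)^2}{2R}-\frac{\alpha^2J^2}2 .$$
By Lemma 5.2 and (13), $\alpha\le5L/F\le1/(50m)$. Since $J\le3\log n$ and $m\ge\log^2n$, we have $\alpha J^2\le1$. The increments $\Delta x_g$ are nonnegative with sum at most 2. The total decrease of $w_\nu$ is therefore at most $0.03+2/R<2/3$. $\square$

**Theorem 5.5.** *Fix $\theta\in[2/3,1)$, $\eta\in(0,1)$ and $\Gamma\ge1$. For every sufficiently large $n$ and every integer $m$ with $\log^2n\le m\le\sqrt n/\log^2n$, there is an LO problem with $n$ variables, for which $x=s=e$ is feasible, with the following property. Every run with targets satisfying (2) that has at most $n/(m\log^4n)$ steps, of which at most $m$ are modified, ends with $x^Ts>(1-\eta)n$.*

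**Proof:** Apply Lemma 3.1 to the network of Section 5.1, with $T=\lfloor n/(m\log^4n)\rfloor$. Again $(T+1)(K+1)=o(n)$.

Suppose that a run as in the theorem reaches $\tau=(5m+1)L$, and cut it there. Each step belongs to at most four episodes. Hence at least $m$ of the $5m$ episodes contain no modified step, and one of these, say episode $g$, has at most $4T/m$ steps. Cut the run again at $\tau=(g+\frac12)L$.

Consider the block of steps that follow the last iterate with $x_g\le2$. By Lemmas 5.3 and 5.4 and (13), this block lies in episode $g$ and satisfies (A1)–(A3) for tower $g$. It increases the input by at least $L/2-3$, and its length is at most $4T/m=O(L^2/\log^4n)$. Proposition 4.4 gives
$$(L/2-3)^2=O\Bigl(\frac{L^2}{\log n}+\frac{L^4\log n}n\Bigr)=O\Bigl(\frac{L^2}{\log n}+\frac{L^2\log n}{m^2}\Bigr)=o(L^2).$$
This is false for large $n$.

Thus $\tau<\lambda F$ throughout the run. It follows that $\xi>1-\eta/6$, and (7) completes the proof. $\square$

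Taking $m=\lfloor\sqrt n/\log^2n\rfloor$, we see that for $\theta\ge2/3$ no choice of degrees and step sizes can guarantee a constant-factor reduction of the gap within $\sqrt n/\log^2n$ steps.

## 6. A dynamic algorithm and its complexity analysis

We now show that Theorem 5.5 is sharp up to logarithmic factors. We use one result from [12, Lemma 3.2 and (32)–(33)]. Let $q>1$ and $g=v^{-q}-v$, and suppose $\|g\|\ge1$. Then the step of degree $q$ and size
$$\alpha^*=\frac1{3q\|g\|(1+\|g\|)^{1/q}}$$
is strictly feasible and decreases
$$\Psi(v)=\sum_i\Bigl(\frac{v_i^2-1}2+\frac{v_i^{1-q}-1}{q-1}\Bigr).$$

Put $C_1=4+2/(1-\theta)$. The algorithm is as follows.

---

**Dynamic Primal-Dual Algorithm for LO**

**Input:** an accuracy $\varepsilon>0$; a fixed $\theta\in(0,1)$; a number $m\in[1,\sqrt n]$.

**begin**
  $x:=e$; $s:=e$; $\mu:=1$;
  **while** $n\mu\ge\varepsilon$ **do**
    $\mu:=(1-\theta)\mu$;
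    **while** $v_{\min}<\frac12$ or $\sum_i\max\{v_i^2-1,0\}\ge n$ **do**
      **if** $v_{\min}\ge\frac12$ **then** take a classical step with $\alpha=m/(20C_1n)$
      **else** take a step of degree $q=1+2\log_2n$ with $\alpha=\alpha^*$
    **end**
  **end**
**end**

---

**Theorem 6.1.** *Fix $\theta\in(0,1)$ and let $n$ be sufficiently large. The first $k$ outer iterations take $O(kn/m)$ classical steps and $O(km\log n)$ modified steps, and they end with $x^Ts\le2n(1-\theta)^k$.*

**Proof:** In this proof write $z=v^2$ and $p=\log_2n$, and put
$$E=\sum_i\max\{z_i-1,0\},\qquad P=\sum_i\max\{\tfrac34-z_i,0\}.$$
The use of one-sided measures follows Ai and Zhang [1]. An inner loop ends with $E<n$, so $\sum z_i\le2n$. This gives the bound on the gap. After an update of $\mu$ we therefore have $E+P\le(C_1-3)n$. We show by induction that no inner step increases $E+P$, so that $\sum z_i\le(C_1-2)n$ throughout.

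For a step of any degree, let $g=v^{-q}-v$ and $\tilde z=z+\alpha vg$. By (1) and the orthogonality of $\Delta x$ and $\Delta s$,
$$\sum_i|(z_+)_i-\tilde z_i|=\frac1\mu\sum_i|\Delta x_i\Delta s_i|\le\tfrac12\alpha^2\|g\|^2.\tag{16}$$

*Classical steps.* Here $z_{\min}\ge1/4$, so $\|g\|^2\le C_1n$. The error in (16) is at most $C_1\alpha^2n\le1/20$. Since $\tilde z=(1-\alpha)z+\alpha e$, all coordinates of $z_+$ are at least $1/5$. The same holds for every shorter step, so the step is strictly feasible. As $E\ge n$, we have
$$\Delta P\le C_1\alpha^2n,\qquad\Delta(E+P)\le-\alpha n+2C_1\alpha^2n\le-\alpha n/2 .$$

*Modified steps.* An inner loop starts with $z_{\min}\ge1/4$. So each maximal sequence of modified steps follows a classical step, and starts with $z_{\min}\ge1/5$. Since $\Psi$ decreases, during this sequence
$$\sum_iz_i^{-p}\le n5^p+pC_1n\le16^p .$$
Thus $v_{\min}\ge1/4$, and
$$2^q-1\le\|g\|\le(n16^q+C_1n)^{1/2}.$$
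It follows that $\beta:=\alpha^*\|g\|=\Theta(1/\log n)$.

We have $\tilde z_i-z_i=\alpha^*\chi(z_i)(1-z_i)$, where $\chi(r)=(r^{-p}-r)/(1-r)$, extended continuously to $r=1$. The function $\chi$ is positive, and it is nonincreasing because $r^{-p}-r$ is convex. Moreover $\alpha^*\chi(z_{\min})\le4\beta/3\le1$. Hence each $\tilde z_i$ lies between $z_i$ and 1.

Let $I=\{i:z_i<1/2\}$. Since $2^q=2n^2$,
$$\sum_{i\notin I}g_i^2\le n2^q+C_1n\le(2^q-1)^2\le\sum_{i\in I}g_i^2 .$$
Therefore $\sum_{i\in I}g_i\ge\|g\|/2$. The increments $\tilde z_i-z_i$ with $i\in I$ thus have sum at least $\beta/8$, and each is at most $\beta\le1/4$. With (16) we obtain
$$\Delta P\le-\beta/8+\beta^2/2,\qquad\Delta E\le\beta^2/2 .$$
For large $n$ this gives $\Delta P\le-\beta/16$ and $\Delta(E+P)\le0$, which completes the induction.

*Counting.* An outer iteration has $O(n/m)$ classical steps, because each lowers $E+P$ by $\Omega(m)$. Together they raise $P$ by $O(m)$. Initially $P=0$, updates of $\mu$ do not increase $P$, and each modified step lowers $P$ by $\Omega(1/\log n)$. The theorem follows. $\square$

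For $\theta=2/3$, one outer iteration brings the gap down to at most $2n/3$. Let $m$ be in the range of Theorem 5.5, and run the algorithm with a small multiple of $m/\log n$ as its parameter. It reaches this gap with at most $m$ modified steps and $O(n\log n/m)$ steps in total. This is within a factor $O(\log^5n)$ of the lower bound.

## 7. Concluding remarks

For runs satisfying (2), the nearly linear worst-case cost of a large update is a property of the classical direction, and no step-size rule removes it. For $\theta\ge2/3$, the best worst-case cost of a dynamic scheme with $m$ modified steps is $n/m$ up to logarithmic factors, in the range of Theorem 5.5. Switching on the value of $v_{\min}$, as suggested in [12], is optimal in this sense.

The results have several limits. The proofs use a common positive step size for the primal and the dual problem. Condition (2) excludes small-update methods and predictor-corrector methods with pure centering steps, for which $O(\sqrt n)$ bounds are known. Our problems have real data, and we make no claim about their encoding length. The lower bounds concern one constant-factor reduction of the gap, and we have not tried to optimize the powers of $\log n$.

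We also do not settle whether the exponent $(q+1)/(2q)$ of [12] is sharp for a fixed $q>1$ under unrestricted step sizes. For such $q$ the term $\rho$ is unbounded near the boundary, so the estimate of Lemma 4.2(i) fails.
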